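# Reverse Calculus and the Extensive Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decision makers who combine continuous and discrete choices avoid the kinks in their value functions. But kinks are states of indifference, where a small price change would alter a discrete choice. So who responds to a small price change, and when? We develop a quantitative form of Reverse Calculus and obtain three answers. (i) In smooth non-convex dynamic programs with finitely many shocks, interior choices and two non-degeneracy conditions, a surprise of size \(\delta\) changes nobody's discrete choice for at least a constant times \(\log(1/\delta)\) periods. (ii) In a monotone, mixing participation model with IID shocks and continuously distributed costs, long-run demand has a strictly negative slope. Yet the response to a price rise is \(o(\delta)\) at every finite horizon if and only if the shock distribution is singular. (iii) With quadratic effort costs and finitely many well-separated shocks, the response arrives abruptly, after a lag that we calculate from the rates of discounting and depreciation and the entropy of the shocks.

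Keywords: extensive margin; non-convex dynamic programming; aggregation; impulse responses

## 1 Introduction

When the price of an indivisible good rises slightly, the people who stop buying are those who were nearly indifferent. For this reason, the extensive margin is usually measured by the density of agents at a threshold, as in Chang and Kim (2006) and Caballero and Engel (2007). But in dynamic problems, agents choose how close to the threshold to be.

Clausen and Strub (2020, Theorem 5) study problems with continuous choices, discrete choices and a finite Markov shock. They prove that an interior optimal choice never leads to a kink in the value function, and they use this to justify first-order conditions. Their theorem raises a question about aggregates that does not seem to have been asked. If everybody steers away from indifference, who is left at the margin?

**Sources of marginal agents.** *Heterogeneity* is the usual source. With a continuum of types, one expects some type to be indifferent. Theorem 1 shows that this can fail completely. It assumes finitely many shocks, smooth payoffs and interior choices. It also assumes that consecutive continuous choices interact, and that indifference produces a kink. Then a surprise of size \(\delta\) leaves every discrete choice of every type unchanged for at least a constant times \(\log(1/\delta)\) periods.

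*Shocks* might push people onto the margin despite their precautions. Theorem 2 determines which shocks do so, in a monotone and mixing participation model with IID shocks and a continuous, positive density of participation costs. Long-run demand always has a strictly negative slope. If the shock distribution has an absolutely continuous component, then the response to a price rise approaches its long-run value geometrically, uniformly in the size of the rise. If the distribution is singular, even without atoms, then the first-order response is zero at every horizon.

*Time* reconciles the zero short-run slope with the negative long-run slope. An agent sticks to a plan because he has already invested in it, and he has invested little in remote contingencies. Theorem 3 specialises to quadratic effort costs and finitely many shocks that lead to disjoint ranges of states. As \(\delta\to0\), all but a vanishing share of the response arrives at dates asymptotic to

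\[
\frac{\log(1/\delta)}{\text{discount rate}+\text{entropy of the shock}+2\times\text{depreciation rate}}.
\]

The participation model has no switching costs. Without the continuous choice, the whole response would occur on impact.

**Techniques.** Reverse Calculus infers that the terms of a sum are differentiable when the sum is differentiable and the terms have differentiable lower support functions. Our **Margin Lemma** turns this into an inequality. It bounds the probability that two choices with different marginal values are both nearly optimal tomorrow, whatever the distribution of shocks. We use it in two ways. Iterating it along a history gives the logarithmic delay. Applying it to small intervals of shocks gives a **Reverse Calculus rule for expectations**, whose exceptional set depends only on the shock distribution. This lets us rule out indifference for a continuum of types at once.

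**Outline.** Section 2 proves the two lemmas. Section 3.1 establishes the delay in non-convex dynamic programs. Section 3.2 compares short-run and long-run demand. Section 3.3 calculates the lag. Section 4 concludes. Appendix A proves an estimate used in Section 3.3.

## 2 Techniques

This section presents the Margin Lemma and the rule for expectations. Throughout, \(K>0\) is a constant and \(N\subset\mathbb R^k\) is the closed ball with centre \(\bar c\) and radius \(\bar s>0\).

### 2.1 Margin Lemma

We say that \(p\) is an *\(\varepsilon\)-slope* of \(F:N\to\mathbb R\) if

\[
F(\bar c+y)\ge F(\bar c)-\varepsilon+p\cdot y-K\|y\|^2\quad\text{whenever }\|y\|\le\bar s .
\]

For example, suppose \(L\le F\) has second derivative bounded in norm by \(2K\), and \(L(\bar c)\ge F(\bar c)-\varepsilon\). Then \(L'(\bar c)\) is an \(\varepsilon\)-slope of \(F\). In our applications, \(L\) is the value of sticking to a nearly optimal choice. This is the lazy decision maker construction that Clausen and Strub adopt from Benveniste and Scheinkman (1979).

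**Lemma 1** (Margin Lemma). *Let \(\phi(c)=\int F(c,\theta)\,d\mu(\theta)\), where \(\mu\) is a probability measure and \(F\) is bounded and measurable in \(\theta\). Let \(B\) be an event and \(\xi\) a unit vector. If*

*(i) \(\phi(c)\le\phi(\bar c)+\varepsilon\) for all \(c\in N\),*

*(ii) every \(F(\cdot,\theta)\) has a \(0\)-slope, and*

*(iii) for every \(\theta\in B\), \(F(\cdot,\theta)\) has \(\varepsilon'\)-slopes \(p\) and \(\tilde p\) with \((p-\tilde p)\cdot\xi\ge\gamma\),*

*then \(\mu(B)(\gamma s-2\varepsilon')\le2\varepsilon+2Ks^2\) for all \(s\in(0,\bar s]\).*

**Proof.** Consider the second difference \(F(\bar c+s\xi,\theta)+F(\bar c-s\xi,\theta)-2F(\bar c,\theta)\). By (ii), it is at least \(-2Ks^2\). On \(B\), we use \(p\) for the first term and \(\tilde p\) for the second, which gives the lower bound \(\gamma s-2\varepsilon'-2Ks^2\). By (i), its integral is at most \(2\varepsilon\). □

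### 2.2 Reverse Calculus for Expectations

Now suppose \(\mu\) has compact support \(\Theta\subset\mathbb R\). We call a shock \(\theta\) *heavy* if

\[
\limsup_{y\to0^+}\ \mu([\theta-y,\theta+y])/y=\infty .
\]

Every atom is heavy. If \(\mu\) is singular with respect to Lebesgue measure, then \(\mu\)-almost every shock is heavy (Rudin, 1987, Theorem 7.15).

**Lemma 2.** *Let \(F(c,\theta)=\max_aL(c,\theta,a)\). Suppose that \(L\) is bounded, \(M\)-Lipschitz in \(\theta\), and twice differentiable in \(c\), with \(\|L_{cc}\|\le2K\) and \(L_c\) continuous in \(\theta\). If \(\bar c\) maximises \(\int F(c,\theta)\,d\mu(\theta)\) on \(N\), then at every heavy \(\theta\), all maximisers \(a\) of \(L(\bar c,\theta,\cdot)\) have the same \(L_c(\bar c,\theta,a)\).*

**Proof.** Suppose the derivatives of two maximisers differ by \(2\gamma>0\) in some direction \(\xi\). Let \(B=\Theta\cap[\theta-y,\theta+y]\) with \(y\) small. On \(B\), the derivatives differ by at least \(\gamma\), and both choices are within \(\varepsilon'=2My\) of the maximum. Lemma 1 with \(\varepsilon=0\) and \(s=4\varepsilon'/\gamma\) gives \(\mu(B)\le32KMy/\gamma^2\). So \(\theta\) is not heavy. □

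## 3 Applications

### 3.1 Non-Convex Dynamic Programming

Our first application adds permanent types to a smooth version of Clausen and Strub's Problem 2. The logic is as follows. Yesterday's optimisation implies that all of today's nearly optimal choices have nearly the same marginal value. So they are nearly the same choice. It follows that a small disturbance can only grow by a constant factor each period.

**Problem 1.** An agent's type \(z\) lies in a compact metric space. Each period, he chooses \(a=(c',d')\in C\times D\), where \(C\subset\mathbb R^k\) is compact and convex and \(D\) is finite. The state consists of his previous choice \((c,d)\) and a shock \(\theta\), which follows a finite Markov chain with transition matrix \(\pi\). The discount factor is \(\beta\in(0,1)\). The value function is \(V(c,d,\theta;z)=\max_aQ(c,d,\theta,a;z)\), where

\[
Q(c,d,\theta,a;z)=u(c,c';d,d';\theta;z)+\beta\sum_{\theta'}\pi_{\theta\theta'}V(c',d',\theta';z).
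\]

We assume that

(i) \(u\) is twice differentiable in \((c,c')\) on a neighbourhood of \(C\times C\), and \(u\) and these derivatives are continuous in \((c,c',z)\),

(ii) at every optimal choice, \(c'\in\operatorname{int}(C)\) and the matrix \(u_{cc'}\) is invertible, and

(iii) if a state has several optimal choices, they do not all have the same \(u_c\).

Invertibility says that consecutive continuous choices interact. Condition (iii) says that indifference produces a kink.

A choice is *\(\varepsilon\)-optimal* if \(Q\ge V-\varepsilon\). We write \(\operatorname{dist}(a,\tilde a)=\|c'-\tilde c'\|+\mathbf 1\{d'\ne\tilde d'\}\).

**Theorem 1.** *In Problem 1, there is a constant \(A>1\) with the following property. Fix any type, any \(\varepsilon>0\), and any shocks \(\theta_{-1},\theta_0,\dots\) whose transitions have positive probability. If \((a_t)_{t\ge-1}\) and \((\tilde a_t)_{t\ge-1}\) are two paths of \(\varepsilon\)-optimal choices along these shocks with \(a_{-1}=\tilde a_{-1}\), then*

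\[
\operatorname{dist}(a_t,\tilde a_t)\le A^{t+1}\sqrt\varepsilon\quad\text{for all }t\ge0 .
\]

**Proof.** *Ingredients.* The functions \(V\) and \(Q\) are continuous, including in \(z\). By compactness and (ii), there are \(\bar\varepsilon,\bar s>0\) such that \(C\) contains the closed ball of radius \(\bar s\) around every \(\bar\varepsilon\)-optimal \(c'\). Let \(K\) bound \(\|u_{cc}\|\) and \(\|u_{c'c'}\|\), and let \(\underline\pi\) be the smallest positive entry of \(\pi\).

Call \((c,d,\theta)\) *\(\varepsilon\)-reachable* if \((c,d)\) is \(\varepsilon\)-optimal at some state \((c_-,d_-,\theta_-)\) with \(\pi_{\theta_-\theta}>0\). Suppose \(\varepsilon\le\bar\varepsilon\), and let \(a\) and \(\tilde a\) be \(\varepsilon'\)-optimal at such a state. Let \(\gamma\) be the distance between their values of \(u_c\). We apply Lemma 1 with \(\bar c=c\), \(\mu=\pi_{\theta_-\cdot}\), \(B=\{\theta\}\) and

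\[
F(y,\theta')=u(c_-,y;d_-,d;\theta_-;z)+\beta V(y,d,\theta';z).
\]

Replacing \(V\) with \(Q\) at an optimal choice gives a \(0\)-slope. Replacing it with \(Q\) at \(a\) and at \(\tilde a\) gives two \(\beta\varepsilon'\)-slopes that are \(\beta\gamma\) apart. Hence

\[
\beta\underline\pi(\gamma s-2\varepsilon')\le2\varepsilon+2Ks^2\quad\text{for all }s\in(0,\bar s]. \tag{1}
\]

*Step 1: Marginal values determine choices.* We claim that, after reducing \(\bar\varepsilon\), there is a constant \(M\) such that

\[
\operatorname{dist}(a,\tilde a)\le M\gamma \tag{2}
\]

for any two \(\bar\varepsilon\)-optimal choices at an \(\bar\varepsilon\)-reachable state.

Otherwise, for each \(j\) there are a type, a \(1/j\)-reachable state, and \(1/j\)-optimal choices with \(\operatorname{dist}(a_j,\tilde a_j)>j\gamma_j\). Along a subsequence, these converge to a type, a \(0\)-reachable state, and two optimal choices. Setting \(\varepsilon=\varepsilon'=0\) and letting \(s\to0\) in (1) shows that all optimal choices at the limit state have the same \(u_c\). By (iii), the two limit choices coincide. So for large \(j\) the discrete choices agree, and \(\gamma_j=\|(u_{cc'}+o(1))(c'_j-\tilde c'_j)\|\), with \(u_{cc'}\) evaluated at the limit. This contradicts invertibility.

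*Step 2: One period.* Let \(s_t=\operatorname{dist}(a_{t-1},\tilde a_{t-1})+\sqrt\varepsilon\). We claim that \(\operatorname{dist}(a_t,\tilde a_t)\le A_0s_t\) for some constant \(A_0\). Since distances are bounded, we may assume \(s_t\) is below a small fixed constant. Then \(a_{t-1}=(c,d)\) and \(\tilde a_{t-1}=(\tilde c,d)\), with \(\|c-\tilde c\|\le s_t\) and \(\varepsilon\le s_t^2\).

Let \(\Gamma(y)=Q(y,d,\theta_t,a_t;z)-Q(y,d,\theta_t,\tilde a_t;z)\) and \(\gamma=\|\Gamma'(c)\|\). Since \(\tilde a_t\) is \(\varepsilon\)-optimal at \(\tilde c\), we have \(\Gamma(\tilde c)\le\varepsilon\). Taylor's theorem gives \(\Gamma(c)\le\varepsilon+\gamma s_t+Ks_t^2\). So both \(a_t\) and \(\tilde a_t\) are \(\varepsilon'\)-optimal at \((c,d,\theta_t)\), where

\[
\varepsilon'=\gamma s_t+(2+K)s_t^2 .
\]

Substituting this and \(s=4s_t\) into (1) gives

\[
\gamma\le\Big(2+K+\frac{1+16K}{\beta\underline\pi}\Big)s_t .
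\]

For small \(s_t\) we have \(\varepsilon\le\varepsilon'\le\bar\varepsilon\), so (2) delivers the claim.

*Step 3: Iteration.* We have \(s_0=\sqrt\varepsilon\) and \(s_{t+1}\le(A_0+1)s_t\). Set \(A=A_0+1\). □

**Corollary 1.** *In Problem 1, suppose every agent chooses optimally at date \(-1\). At date \(0\), each learns that his payoffs will instead be continuous functions \(\tilde u_0,\tilde u_1,\dots\) with \(|\tilde u_t-u|\le\delta\). Then the news changes nobody's discrete choice at any date \(t\) with \(A^{t+1}\sqrt{2\delta/(1-\beta)}<1\).*

**Proof.** The news changes \(Q\) by at most \(\delta/(1-\beta)\) at each date. So the new optimal choices are \(2\delta/(1-\beta)\)-optimal in the original problem. □

Boppart, Krusell and Mitman (2018) and Auclert, Bardóczy, Rognlie and Straub (2021) solve heterogeneous agent models by differentiating impulse responses. Under the assumptions of Problem 1, this derivative is zero at every horizon for every aggregate of discrete choices, whatever the distribution of types. Taste shocks bounded by \(\delta'\) only replace \(\delta\) with \(\delta+\delta'\) in Corollary 1, because Theorem 1 allows both paths to be nearly optimal.

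Earlier results are closest to the case \(\varepsilon=0\). Dechert and Nishimura (1983) and Amir, Mirman and Perkins (1991) study uniqueness and differentiability along optimal paths in non-convex growth models. Clausen and Strub obtain differentiability with discrete choices and shocks. The use of two-sided quadratic bounds to obtain a Lipschitz estimate is familiar from the literature on Mather's (1991) graph theorem.

### 3.2 Aggregate Participation

Corollary 1 would be unremarkable if discrete choices never responded to small price changes. Our second application shows that they do, and identifies the shocks that cause a delay.

**Problem 2.** An agent has a stock \(x\in[0,1]\), such as skill or productivity. He chooses whether to participate in a market, \(n\in\{0,1\}\), at a cost \(v\in\mathbb R\). He also chooses an investment \(c\) from a compact interval \(C\). His next stock is \(f(c,\theta)=\rho(\theta)c+\alpha(\theta)\in[0,1]\), where \(\theta\) is IID with distribution \(\mu\) and compact support \(\Theta\subset\mathbb R\). The Bellman equation is

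\[
V(x;v)=\max_{n,c}\ n(x-v)+g(x,c)+\beta W(c;v),\qquad W(c;v)=\int V(f(c,\theta);v)\,d\mu(\theta).
\]

Ties are broken upwards. We assume that

(i) \(g\) is twice continuously differentiable on a neighbourhood of \([0,1]\times C\) with \(g_{xc}>0\), and optimal investments are interior,

(ii) \(\rho>0\) and \(\alpha\) are Lipschitz, and for some \(\ell>0\), we have \(f(c,\tilde\theta)-f(c,\theta)\ge\ell(\tilde\theta-\theta)\) whenever \(\tilde\theta>\theta\), and

(iii) there are \(J\in\mathbb N\), \(p>0\) and \(\bar x\) such that for every \(v\), with probability at least \(p\) the next \(J\) shocks carry all initial stocks above \(\bar x\), and with probability at least \(p\) they carry all initial stocks below \(\bar x\).

Condition (iii) is the splitting condition of Dubins and Freedman (1966); see also Hopenhayn and Prescott (1992).

**Quadratic effort.** The leading example is \(g(x,c)=-(c-x)^2/(2\kappa)\) with \(\kappa>0\). We call \(e=c-x\) effort. Suppose \(\bar\rho=\max\rho<1\), let \(\Lambda=\beta\bar\rho/(1-\beta\bar\rho)\), and let \(C\) contain \([0,1+\kappa\Lambda]\) in its interior.

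If \(V\) is convex, non-decreasing and \((1+\Lambda)\)-Lipschitz in \(x\), then \(\beta W\) is convex, non-decreasing and \(\Lambda\)-Lipschitz. Optimal effort then lies in \([0,\kappa\Lambda]\), so the Bellman operator preserves these properties. Hence the value function has them, and (i) holds.

Now let \(f(c,\theta)=\rho c+\theta\), with any constant \(\rho\in(0,1)\) and any non-degenerate \(\mu\) with support inside \((0,1-\rho)\). For small \(\kappa\), we can choose \(C\) so that \(f\) takes values in \([0,1]\), and long runs of high or low shocks give (iii). So the assumptions allow any degree of mean reversion, and both singular and non-singular shocks.

**Steady state.** The Bellman operator preserves increasing differences in \((x,-v)\). So the largest optimal investment \(\hat c(x;v)\) is non-decreasing in \(x\) and non-increasing in \(v\) (Topkis, 1978). It is upper semicontinuous, and hence right-continuous in \(x\).

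Start an agent with stock \(1\) at date \(s\), and let \(s\to-\infty\). His stock at date \(t\) decreases to a limit \(x_t(v)\), which is a function of \((\theta_t,\theta_{t-1},\dots)\) and is non-increasing in \(v\). By right-continuity, this is a stationary optimal path, with choices \(c_t(v)=\hat c(x_t(v);v)\) and \(n_t(v)=\mathbf 1\{x_t(v)\ge v\}\). Thus each shock history has a *reservation cost* \(r_t\in[0,1]\), such that \(n_t(v)=1\) for \(v<r_t\) and \(n_t(v)=0\) for \(v>r_t\).

**A price rise.** Each agent's cost \(v\) is the sum of a price \(w\) and a permanent type. Costs have a continuous and strictly positive density \(\psi\), and are independent of shocks. The population is in the steady state when, at date \(0\), the price unexpectedly and permanently rises by \(\delta\in(0,1]\). An agent with initial cost \(v\) starts from \(\tilde x_0=x_0(v)\) and follows the policy for \(v+\delta\). We mark this path with tildes. By induction,

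\[
x_t(v+\delta)\le\tilde x_t(v)\le x_t(v), \tag{3}
\]

and the same ordering holds for investment and participation.

Let \(q_t(v)=n_t(v)-\tilde n_t(v)\) indicate that the price rise deters participation at date \(t\). The fall in demand at date \(t\), and the fall between steady states, are

\[
R_t(\delta)=\mathbb E\int q_t(v)\psi(v)\,dv,\qquad R_\infty(\delta)=\mathbb E\int_{r_0-\delta}^{r_0}\psi(v)\,dv .
\]

So long-run demand has slope \(-\mathbb E\psi(r_0)<0\). We study the completed share of the response, \(P_t(\delta)=R_t(\delta)/R_\infty(\delta)\in[0,1]\). If investment did not depend on \(v\), then \(P_t(\delta)\) would equal \(1\) at all dates.

**Theorem 2.** *Consider Problem 2.*

*(i) If \(\mu\) is not singular, there are constants \(M\) and \(\lambda<1\) such that \(P_t(\delta)\ge1-M\lambda^t\) for all \(t\) and \(\delta\).*

*(ii) If \(\mu\) is singular, then \(\lim_{\delta\to0}P_t(\delta)=0\) for every \(t\), although \(\lim_{t\to\infty}P_t(\delta)=1\) for every \(\delta\).*

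*(iii) If \(\Theta\) is finite, there are constants \(0<k_1<k_2\) such that for all small \(\delta\), we have \(P_t(\delta)=0\) when \(t\le k_1\log(1/\delta)\), and \(P_t(\delta)\ge1-\delta\) when \(t\ge k_2\log(1/\delta)\).*

**Proof.** The constants \(M\) and \(\lambda\in(0,1)\) may change from line to line.

*Ingredients.* Let \(\bar q_t(v)=\tilde n_t(v)-n_t(v+\delta)\), so that \(R_\infty-R_t=\mathbb E\int\bar q_t\psi\,dv\). By (3), both \(q_t\) and \(\bar q_t\) take values in \(\{0,1\}\) and vanish outside \([r_t-\delta,r_t]\subset[-1,1]\). On \([-1,1]\), the density \(\psi\) is bounded above and away from zero.

Let \(U_{s,t}\) be the set of date-\(s\) stocks that lead to participation at date \(t\) under the policy for \(v+\delta\). It is closed upwards, and depends only on \(\theta_{s+1},\dots,\theta_t\). Call it *trivial* if it is empty or equal to \([0,1]\). If it is trivial, then so is \(U_{s-1,t}\). If it contains \(\bar x\), then \(U_{s-J,t}=[0,1]\) with conditional probability at least \(p\). If it does not, then \(U_{s-J,t}\) is empty with conditional probability at least \(p\). Therefore

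\[
\Pr(U_{s,t}\text{ is not trivial})\le(1-p)^{\lfloor(t-s)/J\rfloor}\le M\lambda^{t-s}. \tag{4}
\]

Now \(\bar q_t(v)=1\) requires that \(U_{s,t}\) contains \(\tilde x_s(v)\) but not \(x_s(v+\delta)\), for each \(s\in\{0,\dots,t\}\). Taking \(s=0\) gives

\[
1-P_t(\delta)\le M\lambda^t/\delta . \tag{5}
\]

*Step 1: Non-singular shocks.* We can write \(\mu=b\nu+(1-b)\nu'\), where \(b>0\), \(\nu\) and \(\nu'\) are probability measures, and \(\nu\) has a bounded density. Generate each shock by first tossing an independent coin to select a component. Call a date *smooth* if \(\nu\) is selected. The event that none of the dates \(1,\dots,\lfloor t/2\rfloor\) is smooth contributes at most \(\delta(1-b)^{\lfloor t/2\rfloor}\) to \(\mathbb E\int\bar q_t\,dv\).

Fix one of these dates \(s\), a cost \(v\), and all shocks other than \(\theta_s\). Write \(\tilde c=\tilde c_{s-1}(v)\) and \(c=c_{s-1}(v+\delta)\). Suppose two values \(\theta<\tilde\theta\) of \(\theta_s\) both give \(\bar q_t(v)=1\). Then \(f(\tilde c,\theta)\in U_{s,t}\) and \(f(c,\tilde\theta)\notin U_{s,t}\), so

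\[
\ell(\tilde\theta-\theta)\le f(c,\tilde\theta)-f(c,\theta)<f(\tilde c,\theta)-f(c,\theta)=\rho(\theta)(\tilde c-c).
\]

Thus these values have \(\nu\)-probability at most \(M[c_{s-1}(v)-c_{s-1}(v+\delta)]\). There are no such values if \(U_{s,t}\) is trivial, an event that is independent of the shocks up to date \(s\). By (4),

\[
\Pr(s\text{ is smooth and }\bar q_t(v)=1)\le M\lambda^{t-s}\,\mathbb E[c_{s-1}(v)-c_{s-1}(v+\delta)].
\]

Since \(c_{s-1}(\cdot)\) is monotone, the integral over \(v\) of the term in brackets is at most \(\delta\) times the length of \(C\). Summing over \(s\le t/2\) gives \(R_\infty-R_t\le M\delta\lambda^t\), which proves (i).

*Step 2: Singular shocks.* We first claim that for every cost \(v\), an optimal investment followed by a heavy shock leads to a stock at which the optimal choice is unique. Let \(\bar c\) be optimal at \(x\). We apply Lemma 2 to

\[
L(c,\theta,(n',c'))=g(x,c)+\beta\big[n'(f(c,\theta)-v)+g(f(c,\theta),c')+\beta W(c';v)\big].
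\]

Here \(L_c=g_c(x,c)+\beta\rho(\theta)[n'+g_x(f(c,\theta),c')]\) is strictly increasing in both \(n'\) and \(c'\). The maximisers form a compact product set, so there is a largest and a smallest one. They have the same \(L_c\), so they coincide.

Almost surely, \(\theta_0,\dots,\theta_t\) are all heavy. Fix such a shock sequence. Suppose there are price rises \(\delta_j\to0\) and costs \(v_j\) for which \(q_t(v_j)=1\). Then \(v_j\to r_t\). Along a subsequence, the old paths on dates \(-1,\dots,t\) and the new paths on dates \(0,\dots,t\) converge. By continuity of \(V\), both limits are optimal paths for the cost \(r_t\). They have the same date-\(0\) stock, which results from an optimal investment at date \(-1\). By the claim and induction, they coincide. But their participation choices differ at date \(t\), which is a contradiction.

So almost surely, \(\delta^{-1}\int q_t\psi\,dv\) is zero for all sufficiently small \(\delta\). It is also uniformly bounded. Dominated convergence gives \(R_t(\delta)=o(\delta)\). Together with (5), this proves (ii).

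*Step 3: Finitely many shocks.* With types \(v\in[-1,1]\), Problem 2 is a special case of Problem 1, with \(u=d'(f(c,\theta)-v)+g(f(c,\theta),c')\). Indeed, \(u_{cc'}=\rho g_{xc}>0\), and the largest and smallest optimal choices have different values of \(u_c\) unless they coincide. Corollary 1 gives \(k_1\), and (5) gives \(k_2\). □

Smooth heterogeneity is known to make long-run averages differentiable in populations whose members respond roughly; see Wormell and Gottwald (2019). Theorem 2 shows that for optimising agents, this long-run derivative need not be the limit of the finite-horizon derivatives.

The distinction matters in nested optimisation. Suppose the price is set by a Stackelberg leader, and let \(\bar n>0\) be steady-state participation. Her discounted revenue from a surprise price rise is

\[
\Pi(\delta)=(w+\delta)\sum_{t\ge0}\beta^t\big(\bar n-R_t(\delta)\big).
\]

**Corollary 2.** *If \(\mu\) is singular in Problem 2, then \(\Pi'(0+)=\bar n/(1-\beta)>0\), whatever price \(w\) the followers anticipated.*

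**Proof.** The ratios \(R_t(\delta)/\delta\) are uniformly bounded, and each tends to zero. □

So no anticipated price satisfies the leader's first-order condition. This resembles Diamond's (1971) paradox, with sunk investment in place of sunk search costs.

### 3.3 The Length of the Lag

Our third application calculates the lag in Theorem 2(iii). We assume that effort costs are quadratic, that \(\Theta\) is finite with at least two elements, and that shocks are *separated*, meaning that the intervals \(f(C,\theta)\) are pairwise disjoint. Separation is a substantive restriction, since it forces \(\sum_\theta\rho(\theta)<1\). An example is \(f(c,\theta)=c/4+\theta\) with \(\Theta=\{1/8,5/8\}\), \(C=[-1/4,5/4]\) and \(\kappa\le3/4\).

The idea is that an agent who plans to participate after some history begins to prepare long beforehand. The effort he devotes to that history is proportional to its discount factor, its probability, and the share of effort that survives depreciation. The effect on his eventual stock involves that share a second time. When the price rises, he drops the plan only if the rise outweighs the preparation that is already sunk.

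**Notation.** We write a history as \(\omega=(\omega_0,\omega_1,\dots)\), with the most recent shock first. The history \(m\) periods earlier is \(\omega^m=(\omega_m,\omega_{m+1},\dots)\), and the shocks since then are \(\omega|m=(\omega_0,\dots,\omega_{m-1})\). For a finite string \(h\) of shocks, \(h\omega\) is the history in which \(h\) occurs after \(\omega\). Let \(\pi_h\) be the probability of \(h\), and let \(\rho_h\) be the product of its values of \(\rho\). We abbreviate \(\pi_m=\pi_{\omega|m}\) and \(\rho_m=\rho_{\omega|m}\). Steady-state quantities are written \(x(\omega;v)\), \(n(\omega;v)\) and \(r=r(\omega)\). Define

\[
S_t=\kappa\sum_{m=1}^t\beta^m\pi_m\rho_m^2,\qquad\bar S_t=S_\infty-S_t .
\]

As we will see, \(S_\infty\) is the part of the stock that was built up in order to participate at \(\omega\), and \(\bar S_t\) is the part built up more than \(t\) periods ago.

Let \(\eta\) and \(\sigma\) be the mean and standard deviation of \(-\log(\beta\pi_\theta\rho(\theta)^2)\). Thus

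\[
\eta=\log\frac1\beta+\sum_\theta\pi_\theta\log\frac1{\pi_\theta}+2\sum_\theta\pi_\theta\log\frac1{\rho(\theta)} .
\]

**Theorem 3.** *Consider Problem 2 with quadratic effort and finitely many separated shocks. Let \(T=\log(1/\delta)/\eta\). As \(\delta\to0\),*

*(i) uniformly in \(t\),*

\[
P_t(\delta)=\frac{\mathbb E\big[\psi(r)\,(1-\bar S_t/(2\delta))^+\big]}{\mathbb E\psi(r)}+o(1),
\]

*(ii) for each \(\varepsilon\in(0,1)\), \(P_t(\delta)\to0\) uniformly over \(t\le(1-\varepsilon)T\), and \(P_t(\delta)\to1\) uniformly over \(t\ge(1+\varepsilon)T\), and*

*(iii) if \(\sigma>0\) and \(t=\lfloor T+y\sqrt T\rfloor\) for a fixed \(y\in\mathbb R\), then \(P_t(\delta)\to\Phi(\eta y/\sigma)\), where \(\Phi\) is the standard normal distribution function.*

**Ingredients: Preparation and switching.** Optimal investments are interior and shocks are finite. So Clausen and Strub (2020, Theorem 5) implies that \(W\) is differentiable at optimal investments, and that

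\[
e_t=\kappa\beta W_c(c_t;v)=\beta\,\mathbb E_t\big[\rho(\theta_{t+1})(\kappa n_{t+1}+e_{t+1})\big]. \tag{6}
\]

Iterating, every optimal plan satisfies

\[
e(\omega)=\kappa\sum_h\beta^{|h|}\pi_h\rho_h\,n(h\omega), \tag{7}
\]

where \(h\) ranges over non-empty strings.

**Lemma 3** (Switching Lemma). *Suppose an agent with cost \(v\) reaches the history \(\omega\) under a plan that was optimal \(t\) periods earlier. If he participates at \(\omega\), his stock is at least \(v+S_t/2\). If he does not, it is at most \(v-S_t/2\).*

**Proof.** Describe plans by participation and effort. Stocks are affine in past efforts. So for a fixed participation plan, the objective is a constant minus the expected discounted sum of \((e-e^*)^2/(2\kappa)\), where \(e^*\) is the right side of (7).

Suppose he participates at \(\omega\) with stock \(x\). We measure payoffs relative to the discounted probability of \(\omega\), and consider a deviation in two stages. First, he reduces effort at \(\omega^m\) by \(\kappa\beta^m\pi_m\rho_m\) for \(m=1,\dots,t\). This lowers his stock at \(\omega\) by \(S_t\), and costs

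\[
\sum_{m=1}^t\frac{1}{\beta^m\pi_m}\cdot\frac{(\kappa\beta^m\pi_m\rho_m)^2}{2\kappa}=\frac{S_t}2 .
\]

Second, he stops participating at this one date and history, which gains \(v-(x-S_t)\). The new efforts satisfy (7) for the new participation plan, so they lie in \([0,\kappa\Lambda]\) and are feasible. The net gain \(v-x+S_t/2\) cannot be positive. The second claim follows from the opposite deviation. □

Holes around non-convex kinks are familiar in static tax models (Kleven, 2016). In physics, Efros and Shklovskii (1975) use stability against simple switches to deplete the states near a threshold. In Lemma 3, the width of the hole depends on how long the agent has had to prepare.

Substituting (7) into the law of motion gives

\[
x(\omega;v)=\sum_{m\ge0}\rho_m\alpha(\omega_m)+\sum_{m\ge1}\sum_hI(m,h)\,n(h\omega^m;v),\qquad I(m,h)=\kappa\rho_m\beta^{|h|}\pi_h\rho_h . \tag{8}
\]

The weights \(I(m,h)\) are summable. We call the terms with \(h=\omega|m\) *own terms*, and the other terms of the double sum *cross terms*. The own terms sum to \(S_\infty n(\omega;v)\). So we can write \(x(\omega;v)=S_\infty n(\omega;v)+Y(v)\), where \(Y\) is non-increasing. Lemma 3 applies to the steady state for every \(t\), and hence with \(S_\infty\). Letting \(v\) approach \(r\) from each side gives

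\[
Y(r+)\le r-S_\infty/2\le Y(r-). \tag{9}
\]

The last ingredient, proved in Appendix A, says that switches at other histories have a negligible effect.

**Lemma 4** (Isolation Lemma). *For almost every \(\omega\), the difference \(\Delta(\delta)=Y(r-\delta)-Y(r+\delta)\) is \(o(\delta)\) as \(\delta\to0\).*

**Proof of Theorem 3.** *Step 1: Locate the stocks.* Let \(\omega\) be the history at date \(t\), let \(v\in(r-\delta,r)\), and write \(\Delta=\Delta(\delta)\). By (9),

\[
r+S_\infty/2\le x_t(v)\le r+S_\infty/2+\Delta .
\]

The old and new plans both satisfy (7) from date \(0\) onwards, and they start from the same stock. So \(x_t(v)-\tilde x_t(v)\) is a sum over \(m\le t\) and \(h\). Each term is \(I(m,h)\) times the fall in participation at date \(t-m+|h|\) after the history \(h\omega^m\). The own terms contribute \(S_tq_t(v)\). By (3), the cross terms contribute between \(0\) and \(Y(v)-Y(v+\delta)\le\Delta\). Hence

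\[
\big|\tilde x_t(v)-\big(r+S_\infty/2-S_tq_t(v)\big)\big|\le\Delta . \tag{10}
\]

*Step 2: Apply the Switching Lemma.* The new plan is optimal from date \(0\) for the cost \(v+\delta\).

- If \(q_t(v)=0\), then \(\tilde x_t(v)\ge v+\delta+S_t/2\). So (10) gives \(v\le r-\delta+\bar S_t/2+\Delta\).
- If \(q_t(v)=1\), then \(\tilde x_t(v)\le v+\delta-S_t/2\). So (10) gives \(v\ge r-\delta+\bar S_t/2-\Delta\).

It follows that

\[
\Big|\int q_t(v)\,dv-(\delta-\bar S_t/2)^+\Big|\le\min\{\Delta,\delta\}.
\]

The distribution of the right side does not depend on \(t\). Its expectation is \(o(\delta)\), by Lemma 4 and dominated convergence. Since \(\psi\) is uniformly continuous on \([-1,1]\), this proves (i).

*Step 3: Take limits.* The ratio \(\bar S_t/(\beta^t\pi_t\rho_t^2)\) lies between two positive constants. So

\[
\log\big(2\delta/\bar S_t\big)=Z_t-\eta T+O(1),
\]

where \(Z_t=-\log(\beta^t\pi_t\rho_t^2)\) is a sum of \(t\) IID terms with mean \(\eta\) and variance \(\sigma^2\). Since \(\bar S_t\) is decreasing in \(t\), part (ii) follows from (i) and the law of large numbers.

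In part (iii), the central limit theorem implies that \((Z_t-\eta T)/\sqrt T\) converges to a normal distribution with mean \(\eta y\) and variance \(\sigma^2\). So the expectation of \((1-\bar S_t/(2\delta))^+\) tends to \(\Phi(\eta y/\sigma)\). The same is true conditional on \(\omega|j\), for any fixed \(j\). Since \(\psi(r)\) can be approximated in mean by functions of \(\omega|j\), weighting by \(\psi(r)\) does not change the limit. □

**Final Remarks.** The leading term \(T\) does not depend on the distribution of costs or on \(\kappa\). So an arbitrarily small opportunity to invest produces the same asymptotic lag as a large one. Part (i) shows where \(\kappa\) matters: only price changes that are small relative to \(S_\infty\) are delayed for long.

## 4 Conclusion

The behaviour that makes first-order conditions valid for individuals can make first-order approximations misleading for aggregates. In our participation model with singular shocks, demand has zero right derivative at every horizon, but a negative slope in the long run. With finitely many shocks, the two are reconciled by a lag of order \(\log(1/\delta)\). Replacing a shock that has a density with a finite approximation therefore changes the response to small price changes qualitatively.

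Our arguments require every agent to have made an interior choice before the news arrives. They do not cover new entrants, or agents at a binding borrowing constraint. We have also not determined the exact lag when shocks are not separated, or its order when shocks are singular but have no atoms.

## A Proof of the Isolation Lemma

We order histories lexicographically, starting from the most recent shock. Let \(G>0\) be the smallest distance between the intervals \(f(C,\theta)\).

*Step 1: Reservation costs are strictly ordered.* Suppose \(c\) and \(c'\) are optimal at stocks \(x<x'\) for the same cost. Since \(g_{xc}>0\), we have \(c\le c'\). Since \(W\) is convex, (6) implies that efforts are ordered too. So \(c'-c\ge x'-x\).

Now suppose \(\omega<\omega'\) first differ at index \(i\). By continuity of \(V\), the one-sided limits \(x(\cdot\,;v-)\) and \(x(\cdot\,;v+)\) both describe optimal paths for the cost \(v\). By separation, any stock at \(\omega'^{\,i}\) exceeds any stock at \(\omega^i\) by at least \(G\). The following \(i\) shocks are common to both histories. Therefore

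\[
x(\omega';v+)\ge x(\omega;v-)+G\rho_i\quad\text{for all }v. \tag{11}
\]

At \(v=r(\omega)\), the right side exceeds \(v\). So \(r(\omega')>r(\omega)\).

*Step 2: Similar histories have little weight.* Let \(B_i\) be the total weight \(I(m,h)\) of the cross terms in (8) for which \(h\omega^m\) begins with \(\omega|i\). We claim that \(B_i=o(\rho_i)\) almost surely.

Let \(l=\lceil\sqrt i\rceil\). For \(j\ne m\), the probability that \(\omega^j\) and \(\omega^m\) share their first \(l\) entries is at most \((\max_\theta\pi_\theta)^l\). To see this, reveal the entries of \(\omega\) in order, and note that \(l\) of them must each match an entry already revealed. By the Borel–Cantelli lemma, almost surely there is no such pair with \(j,m\le i^2\) once \(i\) is large.

Consider a term counted in \(B_i\) with \(m\le i^2\), and let \(j=|h|\). If \(j\le i-l\), then \(h=\omega|j\). As this is a cross term, \(m\ne j\). Moreover, \(\omega^m\) and \(\omega^j\) share their first \(l\) entries, which we have just ruled out. So \(h\) begins with \(\omega|(i-l)\). These terms have total weight

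\[
O(\beta^{i-l}\rho_{i-l})=O\big(\beta^{i-l}(\min\rho)^{-l}\rho_i\big)=o(\rho_i).
\]

The terms with \(m>i^2\) have total weight \(O(\bar\rho^{\,i^2})\). This is also \(o(\rho_i)\), because \(\rho_i\ge(\min\rho)^i\).

*Step 3: Reservation costs are well spaced.* Fix \(\omega\) with \(B_i=o(\rho_i)\) in which every shock appears infinitely often. Let \(\omega'\) first differ from \(\omega\) at index \(i\). Write \(r'=r(\omega')\), and let \(S\) and \(S'\) be the values of \(S_\infty\) at \(\omega\) and \(\omega'\).

By Step 1, every history whose reservation cost lies weakly between \(r\) and \(r'\) begins with \(\omega|i\). So \(Y\) varies by at most \(B_i\) over this interval, including any jumps at its endpoints. If \(\omega'>\omega\), then Lemma 3, (11) and (9) give

\[
r'-S'/2\ge x(\omega';r'+)\ge Y(r'-)+G\rho_i\ge r-S/2-B_i+G\rho_i .
\]

If \(\omega'<\omega\), they give

\[
r'+S'/2\le x(\omega';r'-)\le S+Y(r'+)-G\rho_i\le r+S/2+B_i-G\rho_i .
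\]

The first \(i\) terms of \(S\) and \(S'\) agree, so \(|S-S'|=O(\beta^i\rho_i)\), uniformly in \(\omega'\). Thus there is an index \(i_0\), depending only on \(\omega\), such that

\[
|r'-r|\ge G\rho_i/2\quad\text{whenever }i\ge i_0 . \tag{12}
\]

*Step 4: Conclusion.* There are histories strictly above and strictly below \(\omega\) that begin with \(\omega|i_0\). So by Step 1, for small \(\delta\), every history with a reservation cost in \([r-\delta,r+\delta]\) begins with \(\omega|i_0\). Let \(i(\delta)\) be the smallest \(i\) with \(G\rho_i/2\le\delta\). By (12), every such history begins with \(\omega|i(\delta)\). Only these histories contribute to \(\Delta(\delta)\). Since \(i(\delta)\to\infty\), we conclude that

\[
\Delta(\delta)\le B_{i(\delta)}=o(\rho_{i(\delta)})=o(\delta). \qquad\square
\]
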